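# The cost of exact posterior analysis of rare variants in Gibbs-type species sampling models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Gibbs-type prior, the counts of species with frequency at most $\tau$ have an explicit joint posterior distribution, but the known expressions contain very large combinatorial sums. We determine how far these expressions can be improved for exact evaluation in the worst case. If $\nu$ is the total sample size, then any joint posterior probability or mixed factorial moment can be reduced to a single sum over the Gibbs weights in time $4^{\tau}\nu^{O(1)}$. Our main result is a lower bound of the same exponential order. Under the randomized exponential time hypothesis there is an absolute constant $c>0$ such that time $2^{c\tau}\nu^{O(1)}$ is impossible for every species sampling prior that does not bound the number of species. For these priors the problem is also #P-hard, without any hypothesis. For a two parameter Poisson–Dirichlet prior with rational parameters, exact evaluation thus takes polynomial time when $\tau=O(\log\nu)$ and, under the hypothesis, does not when $\tau/\log\nu\to\infty$.

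*AMS subject classifications:* 62F15, 60G09, 68Q17.

*Keywords:* Bayesian nonparametric inference; Exponential time hypothesis; Gibbs-type prior; Permanent; Rare variant; Species sampling problem.

## 1. Introduction

Consider a population whose species composition is described by a discrete random probability measure $\tilde P$, and observations such that

$$X_i\mid\tilde P\overset{\text{iid}}{\sim}\tilde P,\qquad \tilde P\sim\Pi. \tag{1}$$

Having seen $X_1,\dots,X_n$, one wishes to predict the composition of an enlarged sample of size $\nu=n+m$. Its rare variants are the species that appear in it at most $\tau$ times, where $\tau$ is an abundance threshold chosen by the analyst.

Prediction of this kind under the Gibbs-type priors of Gnedin and Pitman [12] began with Lijoi et al. [16]. Favaro et al. [11] found the posterior law of the number of species with one given frequency. Cesari et al. [7], and independently Cerquetti [6], obtained the joint law of the rare variants, which is described in [7] by its mixed factorial moments.

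The formulae of [7] are of two kinds. The prior moments and the posterior moments for new species (Theorems 1 and 3 there) are single sums over the Gibbs weights. The posterior moments involving old species (Theorems 2 and 4 there) contain a further sum, over all assignments of final frequencies to observed species. Collecting equal terms, or expanding a generating function, gives a cost that is polynomial in $\nu$ with a degree that grows with $\tau$. It is natural to ask whether this further sum can be removed, at least for the Dirichlet process.

In this paper we show that it can be compressed to cost $4^\tau\nu^{O(1)}$, with a degree that does not depend on $\tau$. We then show that, under the randomized exponential time hypothesis, a factor exponential in $\tau$ is unavoidable. Without that hypothesis we prove #P-hardness. Both lower bounds hold for every prior in (1) that does not bound the number of species, whether or not it is of Gibbs type. They concern exact or high precision evaluation on worst-case data, and do not exclude approximation by simulation.

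The upper bound uses the contiguity method that Goto and Matsumoto [13] developed for contingency tables. We give an elementary version, with a perturbation that removes their general position assumption. The lower bounds rest on permanents of submatrices of Pascal's triangle, with repeated rows and columns allowed. These permanents count paths in Kingman's branching graph; see Borodin and Olshanski [4].

General permanents are #P-hard by Valiant [17], whereas bounded rank or repeated rows make them easier; see Barvinok [1] and Kiah et al. [15]. The closest hardness results that we know are those of Curticapean et al. [9] and Bläser et al. [3] on monomial symmetric polynomials, and the recent #P-completeness of counting contingency tables with unary margins [18]. They do not cover our setting, in which there are no free variables and the entries are prescribed binomial coefficients. We are not aware of an earlier lower bound for the posterior of the rare variants.

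The main difficulty is that, once $\tau$ is fixed, the data control only how often each row and column of one $\tau\times\tau$ matrix is repeated. We encode an arbitrary Boolean formula of size proportional to $\tau$ in the binary digits of these multiplicities.

Section 2 fixes the notation and the computational problem. Section 3 states the results and specializes them to the two parameter Poisson–Dirichlet prior. Section 4 gives two illustrations. All proofs are in the Appendix.

## 2. Gibbs-type partitions and posterior queries

We write $(x)_{(r)}$ and $(x)_{[r]}$ for rising and falling factorials. For an integer partition $\lambda=(n_1,\dots,n_j)$ of $|\lambda|=n$, let $p(\lambda)$ be the probability that a sample from (1) induces a specified set partition with these block sizes. The prior is of Gibbs type if

$$p(\lambda)=V_{n,j}\prod_{i=1}^j(1-\alpha)_{(n_i-1)} \tag{2}$$

for some $\alpha<1$ and nonnegative weights $V_{n,j}$. We call a prior *unbounded* if $p(\lambda)>0$ for all $\lambda$. Since $\tilde P$ is discrete, this means that no constant bounds the number of species almost surely.

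**Example 1.** The two parameter Poisson–Dirichlet prior, with $\alpha\in[0,1)$ and $\theta>-\alpha$, has

$$V_{n,j}=\frac{\prod_{i=1}^{j-1}(\theta+i\alpha)}{(\theta+1)_{(n-1)}}.$$

It is unbounded, and $\alpha=0$ gives the Dirichlet process.

Let $M^{(n)}_{l,m}$ be the number of species with frequency $l$ in the enlarged sample, conditionally on the initial sample having frequencies $\lambda$. A *query* consists of $\lambda$, an integer $m\ge0$, a threshold $\tau$, and nonnegative integers $\mathbf r=(r_1,\dots,r_\tau)$ with $\sum_l lr_l\le\nu$. A threshold greater than $\nu$ is identified with $\nu$. The quantities of interest are

$$\mathcal P(\lambda,m,\mathbf r)=\mathbb P\big[M^{(n)}_{l,m}=r_l\text{ for all }l\le\tau\big],\qquad \mathcal F(\lambda,m,\mathbf r)=\mathbb E\Big[\prod_{l=1}^\tau\big(M^{(n)}_{l,m}\big)_{[r_l]}\Big].$$

These numbers need not be rational. We therefore say that an algorithm *evaluates* $\mathcal P$ or $\mathcal F$, for a fixed prior, if given a query and an integer $\beta$ it returns the value with relative error at most $2^{-\beta}$. A randomized algorithm must succeed with probability at least $2/3$. Time is measured in bit operations, and polynomial time means $(\nu+\beta)^{O(1)}$. Thus sample sizes are counted in unary, and the lower bounds apply in particular to exact rational computation.

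The *randomized exponential time hypothesis* (rETH) asserts that, for some $\varepsilon>0$, no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulae with $h$ variables in time $O(2^{\varepsilon h})$. See Impagliazzo et al. [14] and Dell et al. [10].

## 3. Complexity of the posterior analysis of rare variants

The first theorem puts the posterior quantities in the same single-sum form as the prior moments, and bounds the cost of doing so.

**Theorem 1.** *Consider a query in which $q$ of the $r_l$'s are positive and the parts of $\lambda$ take $d$ distinct values not exceeding $\tau$. There are polynomials $Q_0,\dots,Q_m$ with nonnegative integer coefficients, depending only on the query, such that*

$$\mathcal P(\lambda,m,\mathbf r)=\sum_{k=0}^m\frac{V_{n+m,j+k}}{V_{n,j}}\,Q_k(1-\alpha) \tag{3}$$

*for every Gibbs-type prior with $V_{n,j}>0$. They can be computed deterministically in time*

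$$\binom{q+d+1}{q}\nu^{O(1)}\le4^\tau\nu^{O(1)}.$$

*The same statement holds for $\mathcal F$.*

For the lower bounds, let $\lambda$ and $\mu$ be integer partitions with the same number $j$ of parts, and set

$$\operatorname{Per}(\lambda,\mu)=\sum_{\pi\in S_j}\prod_{i=1}^j\binom{\mu_{\pi(i)}}{\lambda_i}. \tag{4}$$

Lemma 2 in the Appendix shows that this integer can be recovered from posterior quantities under any unbounded prior, without knowing the prior.

**Theorem 2.** *Computing $\operatorname{Per}(\lambda,\mu)$, with $\lambda$ and $\mu$ given in unary, is #P-hard under polynomial time Turing reductions. For every unbounded prior, so is evaluating $\mathcal P$, and so is evaluating $\mathcal F$.*

Theorem 2 leaves room for a cost such as $2^{\sqrt\tau}\nu^{O(1)}$. To exclude this we need hard instances whose threshold is only linear in the size of the encoded problem. They are supplied by the next theorem, which is unconditional.

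**Theorem 3.** *Let $\Phi$ be a CNF formula with $N\ge2$ clauses, each on three distinct variables, and let $\#\Phi$ be the number of satisfying assignments of the variables occurring in it. In time $2^{O(\log^2N)}$ one can construct partitions $\lambda$ and $\mu$, with the same number of parts, such that*

(i) *all parts are at most $C_0N$, for an absolute constant $C_0$;*

(ii) *$|\lambda|$ and $|\mu|$ are at most $2^{O(\log^2N)}$;*

(iii) *if $s_b$ is the number of parts of $\lambda$ equal to $b$, then $\operatorname{Per}(\lambda,\mu)/\prod_bs_b!$ is an integer congruent to $\#\Phi$ modulo $2$.*

This construction leads to our main result.

**Theorem 4.** *Assume rETH. There is an absolute constant $c>0$ such that the following hold for every unbounded prior, and for each of $\mathcal P$ and $\mathcal F$.*

(i) *No randomized algorithm evaluates it in time $2^{c\tau}(\nu+\beta)^{O(1)}$.*

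(ii) *If $g(\nu)/\log\nu\to\infty$, no randomized algorithm evaluates it in polynomial time on all queries with $\tau\le g(\nu)$.*

We make no attempt to optimize $C_0$ or $c$, and we do not claim that the base $4$ in Theorem 1 is optimal. The hard queries involve no new species. Hence Theorems 2 and 4 also apply to the old rare variants, whose moments are given in Theorem 2 of [7].

For the prior of Example 1 with rational parameters, the weights in (3) are rational and computable in polynomial time. Theorems 1 and 4 then give the following.

**Corollary 1.** *Fix a two parameter Poisson–Dirichlet prior with rational $\alpha\in[0,1)$ and rational $\theta>-\alpha$. Then the exact values of $\mathcal P$ and $\mathcal F$*

(i) *can be computed in time $4^\tau\nu^{O(1)}$, which is polynomial for $\tau=O(\log\nu)$;*

(ii) *under rETH, cannot be computed in time $2^{o(\tau)}\nu^{O(1)}$;*

(iii) *under rETH, cannot be computed in polynomial time for all $\tau\le g(\nu)$ if $g(\nu)/\log\nu\to\infty$.*

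## 4. Illustrations

### 4.1. A posterior probability as a permanent

Take a Dirichlet process, $\lambda=(2,1)$ and $m=2$, and ask for the probability that the final frequencies are $\mu=(3,2)$. Here

$$\operatorname{Per}(\lambda,\mu)=\binom32\binom21+\binom22\binom31=9.$$

In the first term each species gains one observation. In the second, the singleton gains both and overtakes the other species. By (A.3) below there are $2!\cdot\frac{2!\,1!}{3!\,2!}\cdot9=3$ ways of placing the two observations, and the probability is $6/\{(\theta+3)(\theta+4)\}$. The permanent appears because frequency counts do not record which old species reached which frequency.

### 4.2. The tomato dataset

The genomic sample analysed in [7] has $1434$, $253$, $71$, $33$ and $11$ genes with frequencies $1,\dots,5$. For $\tau=5$, direct expansion of the generating function works with a table of $\prod_l(r_l+1)$ coefficients. This exceeds $10^{10}$ when the $r_l$'s are as large as the observed counts. The recursion behind Theorem 1 works with a table of at most $\binom{11}{5}=462$ entries, whatever $\mathbf r$ may be. This compares table sizes only, since the polynomial overhead in our proof has not been optimized.

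## Appendix

We begin with two lemmas. The first is the version of the contiguity method of [13] that we need. Square brackets denote coefficient extraction.

**Lemma 1.** *Let $A=(A_{bi})$, $1\le b\le d$, $0\le i\le q$, be an integer matrix, and let $r_i\ge0$ and $s_b\ge1$ be integers. Then*

$$[x_1^{r_1}\cdots x_q^{r_q}]\prod_{b=1}^d\Big(A_{b0}+\sum_{i=1}^qA_{bi}x_i\Big)^{s_b}$$

*can be computed in time $\binom{q+d}{q}$ times a polynomial in $q$, $d$, $\sum r_i$, $\sum s_b$ and the bit length of $A$.*

**Proof.** The cases $q=0$ and $d=0$ are trivial. Suppose first that all square minors of $A$ are nonzero. Put $H_i=x_i$ for $i\le q$, and let $H_{q+b}$ be the $b$th affine form. Any $q+1$ of the $H_i$'s then form a basis of the affine functions, and any $q$ of them have independent linear parts.

For an integer vector $e$ whose last $d$ coordinates are nonnegative, let $R(e)$ be the coefficient of $(x_1\cdots x_q)^{-1}$ in the Laurent polynomial $\prod_iH_i^{e_i}$. Let $\mathbf 1_I$ denote the indicator vector of $I$. We maintain the table

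$$\big(R(e-\mathbf 1_I):\ I\subseteq\{1,\dots,q+d\},\ |I|=q\big)$$

while $e$ moves from $(\mathbf 0,\mathbf s)$ to $(-\mathbf r,\mathbf s)$. At the start, the entry for $I=\{1,\dots,q\}$ is $\prod_bA_{b0}^{s_b}$ and all others vanish. At the end, that entry is the required coefficient.

Consider a step from $e$ to $e'=e-\mathbf 1_{\{k\}}$, with $k\le q$. If $k\notin I$, put $J=I\cup\{k\}$ and write $1=\sum_{i\in J}\gamma_iH_i$. Then

$$R(e'-\mathbf 1_I)=\sum_{i\in J}\gamma_iR(e-\mathbf 1_{J\setminus\{i\}}),$$

and the right-hand side involves only the old table.

If $k\in I$, choose a directional derivative $\partial$ with $\partial H_k=1$ and $\partial H_i=0$ for $i\in I\setminus\{k\}$. The derivative of a Laurent polynomial has no term in $(x_1\cdots x_q)^{-1}$. Applying this to the product with exponent vector $e'-\mathbf 1_{I\setminus\{k\}}$ gives

$$e'_kR(e'-\mathbf 1_I)=-\sum_{i\notin I}e'_i\,(\partial H_i)\,R\big(e'-\mathbf 1_{(I\setminus\{k\})\cup\{i\}}\big). \tag{A.1}$$

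Here $e'_k\le-1$, and the sets on the right avoid $k$, so their entries have just been computed. Every entry is an integer of polynomial bit length, being a coefficient of a product of at most $\sum s_b$ of the forms. The $\gamma_i$'s and $\partial$ are found by linear algebra. This proves the bound in the present case.

For general $A$, let $W_{bi}=b^i$. The square minors of $W$ are generalized Vandermonde determinants with distinct positive nodes, so they are nonzero. Each minor of $A+tW$ is therefore a nonzero integer polynomial in $t$. Its coefficients are bounded by $B=d!\,(\max|A_{bi}|+d^q)^d$, so it has no root greater than $B+1$. The required coefficient for $A+tW$ is a polynomial in $t$ of degree at most $\sum s_b$. We evaluate it at the first $1+\sum s_b$ integers greater than $B+1$ and interpolate to $t=0$. □

**Lemma 2.** *Fix an unbounded prior. Let $\lambda$ and $\mu$ have the same number of parts, all at most $\tau$, and put $\nu_0=\max(|\lambda|,|\mu|)$. Let $D$ be an integer with $D=0$ or $D>\tau$. Then $\operatorname{Per}(\lambda,\mu)$ can be computed in time $(\nu_0+D)^{O(1)}$ from at most $\nu_0$ evaluations of $\mathcal P$, or of $\mathcal F$. Each evaluation has threshold $\tau$, total sample size between $D$ and $\nu_0+D$, and precision $\beta=\nu_0^2+2$.*

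**Proof.** Sort both partitions decreasingly. If $\mu_i<\lambda_i$ for some $i$, every term of (4) vanishes. Otherwise put $m=|\mu|-|\lambda|$, and let $r_l$ be the multiplicity of $l$ in $\mu$. Let $\operatorname{ext}(\lambda,\mu)$ be the number of ways of adding $m$ labelled observations to labelled blocks of sizes $\lambda_1,\dots,\lambda_j$ so that the sizes become a rearrangement of $\mu$. Summing multinomial coefficients over the distinct rearrangements gives the classical identity

$$\operatorname{ext}(\lambda,\mu)=\frac{m!}{\prod_lr_l!}\sum_{\pi\in S_j}\prod_{i=1}^j\frac1{(\mu_{\pi(i)}-\lambda_i)!}, \tag{A.2}$$

where $1/x!=0$ for $x<0$. Equivalently,

$$\operatorname{ext}(\lambda,\mu)=\frac{m!\prod_i\lambda_i!}{\prod_lr_l!\prod_i\mu_i!}\operatorname{Per}(\lambda,\mu). \tag{A.3}$$

Let a superscript $+$ denote the addition of a part $D$, with nothing added if $D=0$. Start from a sample with frequencies $\lambda^+$ and draw $m$ more observations. If $M^{(n)}_{l,m}\ge r_l$ for all $l\le\tau$, then the rare species account for at least $|\mu|$ of the $|\mu|+D$ observations, and the added species for at least $D$ others. The final frequencies are thus exactly $\mu^+$, and no new species has appeared. Hence

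$$\mathcal P(\lambda^+,m,\mathbf r)=\frac{\mathcal F(\lambda^+,m,\mathbf r)}{\prod_lr_l!}=\operatorname{ext}(\lambda,\mu)\frac{p(\mu^+)}{p(\lambda^+)}. \tag{A.4}$$

Choose a chain $\lambda=\lambda^0,\lambda^1,\dots,\lambda^m=\mu$ in which each step increases one part by one. The number $\operatorname{ext}(\lambda^{i-1},\lambda^i)$ is the multiplicity in $\lambda^{i-1}$ of the part that is increased. Applying (A.4) to each step therefore yields the successive ratios of $p$, whose product is $p(\mu^+)/p(\lambda^+)$. One more application yields $\operatorname{ext}(\lambda,\mu)$.

We have used $m+1\le\nu_0$ evaluations, so the relative error is at most $2\nu_02^{-\beta}$. Since $\operatorname{ext}(\lambda,\mu)\le\nu_0^{\nu_0}$ and $\nu_0\le2^{\nu_0-1}$, the absolute error is at most $1/4$. Rounding and (A.3) complete the computation. □

**Proof of Theorem 1.** Introduce the polynomials

$$L_0=\sum_{v=1}^m\frac{(1-\alpha)_{(v-1)}}{v!}z^vx_v,\qquad L_b=\sum_{u=0}^m\frac{(b-\alpha)_{(u)}}{u!}z^ux_{b+u}\quad(b\ge1).$$

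Consider an extension of the observed set partition in which the old blocks gain $u_1,\dots,u_j$ elements and $k$ new blocks have sizes $v_1,\dots,v_k$. By (2), its conditional probability is $V_{n+m,j+k}/V_{n,j}$ times

$$\prod_{i=1}^j(n_i-\alpha)_{(u_i)}\prod_{i=1}^k(1-\alpha)_{(v_i-1)}.$$

This product is a polynomial in $1-\alpha$ with nonnegative integer coefficients. Summing over extensions proves (3) and its analogue for $\mathcal F$. It also gives

$$\mathbb E\Big[\prod_lx_l^{M^{(n)}_{l,m}}\Big]=\sum_{k=0}^m\frac{V_{n+m,j+k}}{V_{n,j}}\,\frac{m!}{k!}\,[z^m]\,L_0^k\prod_{i=1}^jL_{n_i}.$$

Put $x_l=1$ for $l>\tau$. To obtain $\mathcal P$, put $x_l=0$ for those $l\le\tau$ with $r_l=0$, and extract the coefficient of $\prod_lx_l^{r_l}$. To obtain $\mathcal F/\prod_lr_l!$, first replace $x_l$ by $1+x_l$ for all $l\le\tau$, and then do the same.

In either case, for fixed $k$, $z$ and $\alpha$, the factors with $n_i>\tau$ are constants. The other factors are powers of at most $d+1$ affine forms in $q$ variables. The required coefficient is a polynomial in $(z,\alpha)$ of degree at most $\nu^2$ in each variable. At each point of $\{0,\dots,\nu^2\}^2$, the forms $m!L_b$ have integer coefficients of polynomial bit length, so Lemma 1 applies. Interpolation and extraction of $[z^m]$ then give $Q_k$. Finally, $q,d\le\tau$ and $\binom{2\tau+1}{\tau}\le4^\tau$. □

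The next two proofs use Lucas' theorem: if $a$ and $b$ have digits $a_i$ and $b_i$ in a prime base $\ell$, then $\binom ab\equiv\prod_i\binom{a_i}{b_i}\pmod\ell$.

**Proof of Theorem 2.** Counting the perfect matchings of a bipartite graph $G$ is #P-hard [17]. Let both sides of $G$ be indexed by $\{1,\dots,N\}$. Take a prime $\ell>N$ and write $\bar u=\ell-1-u$. For $u,v\in\{1,\dots,N\}$, and for each edge $uv$, define positive integers by their five digits in base $\ell$:

$$\begin{aligned}a_u&=(u,\bar u,\ell-1,\ell-1,0),&a_{uv}&=(u,\bar u,v,\bar v,1),\\ b_v&=(0,0,v,\bar v,1),&b_{uv}&=(u,\bar u,v,\bar v,0).\end{aligned}$$

Let $\mu$ consist of the $a$'s and $\lambda$ of the $b$'s. We have $\binom u{u'}\binom{\bar u}{\bar u'}=\mathbb 1_{\{u=u'\}}$ and $\binom{\ell-1}v\binom{\ell-1}{\bar v}\equiv1\pmod\ell$. By Lucas' theorem, modulo $\ell$,

$$\binom{a_u}{b_v}\equiv0,\quad\binom{a_u}{b_{u'v}}\equiv\mathbb 1_{\{u=u'\}},\quad\binom{a_{uv}}{b_{v'}}\equiv\mathbb 1_{\{v=v'\}},\quad\binom{a_{uv}}{b_{u'v'}}\equiv\mathbb 1_{\{u=u',\,v=v'\}}.$$

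This is the biadjacency matrix of the graph obtained by replacing each edge $uv$ of $G$ with the path $a_u,b_{uv},a_{uv},b_v$. A perfect matching of that graph uses, on each such path, either the middle edge or both outer edges. The paths of the second kind form a perfect matching of $G$, and this correspondence is bijective. So $\operatorname{Per}(\lambda,\mu)$ is congruent modulo $\ell$ to the number of perfect matchings of $G$.

Repeat the construction for the first $N$ primes greater than $N$. They are $O(N\log N)$, so all the partitions have size $N^{O(1)}$. Their product exceeds $N!$, so the Chinese remainder theorem recovers the count. Lemma 2 with $D=0$ gives the assertion on $\mathcal P$ and $\mathcal F$. □

**Proof of Theorem 3.** Modulo 2, the normalized permanent counts allocations of items, weighted by powers of two, to bins. We arrange for the carries in the binary addition of these weights to store a satisfying assignment. Extracting coefficients digit by digit modulo a prime is a classical device (see Christol [8]), as is routing through a Beneš network.

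*Step 1: links.* Number the seven satisfying assignments of each clause by $1,\dots,7$, and regard the clause as an unknown with these seven values. A *link* between two distinct unknowns $u$ and $v$ is a constraint

$$\sigma(u)\in A\iff\sigma(v)\in B \tag{A.5}$$

on their values, where $A$ and $B$ are nonempty proper subsets of $\{1,\dots,7\}$.

For each Boolean variable, list the clauses that contain it, and link consecutive clauses so that they agree on that variable. The resulting system has $\#\Phi$ solutions. Each clause lies in at most six links, so each link meets at most ten others. Greedy colouring splits the links into eleven classes, numbered $0,\dots,10$, such that links in the same class share no clause.

*Step 2: routing.* Let $\kappa=\lceil\log_2N\rceil$, and call the subsets of $\{1,\dots,\kappa\}$ *sites*. For each class, place the clauses at distinct sites so that clauses linked in this class have sites differing only in the element $1$.

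We use the rearrangeability theorem of Beneš [2]. It states that every permutation of $\{0,1\}^\kappa$ is a composition of $2\kappa-1$ permutations, each of which alters only one fixed coordinate, and these can be found in time polynomial in $2^\kappa$. Put $\Gamma=10(2\kappa-1)$. We obtain injective placements $x_0,\dots,x_\Gamma$ of the clauses, and elements $i_1,\dots,i_\Gamma$ of $\{1,\dots,\kappa\}$, with two properties. First, $x_{\gamma-1}(C)$ and $x_\gamma(C)$ differ at most in $i_\gamma$, for every clause $C$. Second, $x_{f(2\kappa-1)}$ is the placement chosen for class $f$. Set $i_0=i_{\Gamma+1}=1$.

A *register* is a pair $v=(C,\gamma)$ with $0\le\gamma\le\Gamma$. It has *generation* $\gamma$ and site $x(v)=x_\gamma(C)$, and it is an unknown with seven values. We force $(C,\gamma-1)$ and $(C,\gamma)$ to be equal by seven *copy links*, with $A=B=\{\sigma\}$ for $\sigma=1,\dots,7$. We impose the links of class $f$ on generation $f(2\kappa-1)$. This system on the registers still has $\#\Phi$ solutions.

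*Step 3: the schedule.* Time runs through $0,\dots,T-1$ and is divided into rounds $\gamma=0,\dots,\Gamma+1$. Round $\gamma$ consists of the following steps, in order.

1. One step in which generation $\gamma$ is born.
2. Seven steps in which the copy links between generations $\gamma-1$ and $\gamma$ are applied, one value of $\sigma$ at each step.
3. One step in which the class of links assigned to generation $\gamma$, if any, is applied.
4. One step in which generation $\gamma-1$ dies.
5. A pause of $\kappa+3$ steps.

An instruction that refers to a nonexistent generation is void, but its time steps are kept. Thus $T=(\Gamma+2)(\kappa+13)=O(\kappa^2)$.

A register is *present* from its birth to its death, inclusive. At each such time it takes part in exactly one *operation*: its birth, its death, a link, or otherwise an idle operation of its own.

*Step 4: the partitions.* The *type* of a register of generation $\gamma$ at site $x$ consists of the five bits

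$$\gamma\bmod2,\qquad|x|\bmod2,\qquad\mathbb 1_{\{1\in x\}},\qquad\mathbb 1_{\{i_\gamma\in x\}},\qquad\mathbb 1_{\{i_{\gamma+1}\in x\}}.$$

A *label* is a pair formed by a type and a value in $\{1,\dots,7\}$, so there are $224$ labels. Adjoin the labels to $\{1,\dots,\kappa\}$. Through binary expansion, identify the subsets of this enlarged set with the integers below $2^{\kappa+224}$. The seven *bins* of a register $v$ are

$$b(v,\sigma)=x(v)\cup\{(\operatorname{type}(v),\sigma)\},\qquad\sigma=1,\dots,7.$$

Bins may be reused by later generations. However, two registers present at the same time share no bin, because they have different sites or belong to consecutive generations.

Each operation produces *items*, and each item has a nonempty *target set* of bins.

| Operation | Items | Target sets |
|---|---|---|
| birth of $v$ | 2 | all seven bins of $v$, for both items |
| idle operation of $v$ | 1 | all seven bins of $v$ |
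| link (A.5) | 2 | $\{b(u,\sigma):\sigma\in A\}\cup\{b(v,\sigma):\sigma\notin B\}$, and its complement among the bins of $u$ and $v$ |
| death of $v$ | 6 | $\{b(v,\sigma),b(v,\sigma+1)\}$ for $\sigma=1,\dots,6$ |

An item produced at time $t$ has *weight* $2^t$. Its *code* $a$ is the union of the bins in its target set.

Each item contributes $2^t$ parts equal to $a$ to $\mu$. Each register $v$ that dies at time $t$ contributes $2^t$ parts equal to $b(v,\sigma)$ to $\lambda$, for each $\sigma$. Charge one item of each link to each of its two registers. A register born at time $t_0$ and dying at time $t_1$ is then charged total weight

$$2\cdot2^{t_0}+\sum_{t_0<t<t_1}2^t+6\cdot2^{t_1}=7\cdot2^{t_1}.$$

Hence $\lambda$ and $\mu$ have the same number of parts. All parts are positive and less than $2^{225}N$, which gives (i). At most $7N$ items are produced at any one time, and $T=O(\kappa^2)$. This gives (ii) and the bound on the construction time.

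*Step 5: allocations and carries.* Take one variable $y_b$ for each bin. Then

$$\frac{\operatorname{Per}(\lambda,\mu)}{\prod_bs_b!}=\Big[\prod_by_b^{s_b}\Big]\prod_i\sum_b\binom{\mu_i}by_b\equiv\Big[\prod_by_b^{s_b}\Big]\prod_{\text{items}}\ \sum_{b\subseteq a}y_b^{2^t}\pmod2,$$

where $a$ and $2^t$ are the code and weight of the item. The congruence follows from Lucas' theorem and the additivity of squaring modulo 2. The last coefficient is the number of *allocations*: ways of putting each item in a bin $b\subseteq a$ so that every bin $b$ receives total weight $s_b$. It remains to prove that there are exactly $\#\Phi$ allocations.

Fix an allocation. Let $u_t(b)$ be the number of items of time $t$ put in $b$. Let $\chi_t(b)$ be $1$ if $b$ belongs to a register dying at time $t$, and $0$ otherwise. Then $\sum_t2^t(u_t(b)-\chi_t(b))=0$. It follows that the *carry*

$$\rho_t(b)=2^{-t}\sum_{t'<t}2^{t'}\big(u_{t'}(b)-\chi_{t'}(b)\big)$$

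is an integer. It lies strictly between $-1$ and $7N$, so it is nonnegative, and

$$\rho_0(b)=0,\qquad\rho_t(b)+u_t(b)=\chi_t(b)+2\rho_{t+1}(b). \tag{A.6}$$

The bins of a register have carry zero when it is born. This is clear for generation $0$. For $\gamma\ge1$, only generation $\gamma-1$ is present during the pause preceding the birth of generation $\gamma$. By the first bit of the type, no item of that pause has a code containing a bin $b$ of generation $\gamma$. Thus $u_t(b)=\chi_t(b)=0$ throughout the pause, and (A.6) halves the carry $\kappa+3$ times. The carry remains an integer and $7N<2^{\kappa+3}$, so it is zero.

*Step 6: undisturbed registers.* Call an item *stray* if it is put in a bin outside its target set. Call a register *undisturbed* if no stray item produced during its lifetime is put in one of its bins.

We claim that an undisturbed register $v$ has a value $\sigma(v)$ such that, during its lifetime, its bins receive exactly the following items:

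- at its birth, two items, both in $b(v,\sigma(v))$;
- at each intermediate time, one item, in $b(v,\sigma(v))$;
- at its death, one item in each of the other six bins.

Indeed, during this period only items of its own operations enter its bins. At birth there are at most two such items. By (A.6), the vector of its seven carries after birth is therefore zero or a unit vector.

At an intermediate time, each bin receives at most one item, because the two target sets of a link are disjoint. The sum $\rho_t(b)+u_t(b)$ is even and both terms lie in $\{0,1\}$. Hence $u_t(b)=\rho_t(b)=\rho_{t+1}(b)$.

At death, $\rho_t(b)+u_t(b)$ is odd in each of the seven bins. The carries sum to at most one and there are at most six items. So the carry vector is a unit vector, and $\rho_t(b)+u_t(b)=1$ in every bin. This proves the claim.

*Step 7: there are no stray items.* Define the *height* of an operation as the least value of $|x(v)|$ over its registers. We first show the following.

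> If a stray item of an operation $O$ is put in a bin of a register $w$ that is present at the time of $O$, then $|x(w)|$ is less than the height of $O$.

Let the bin be $b(w,\sigma)$. Its label belongs to the code of the item, so it is the label of a target bin $b(v,\sigma)$ for some register $v$ of $O$. Thus $v$ and $w$ have the same type. As both are present, they have the same generation $\gamma$. Since the item is stray, $w\ne v$, and hence $x(w)\ne x(v)$.

The site $x(w)$ is contained in the union of the sites of the registers of $O$. That union is $x(v)$ or $x(v)\cup\{i\}$, for some $i\in\{1,i_\gamma,i_{\gamma+1}\}$. The type records whether $i$ belongs to the site, so in either case $x(w)\subsetneq x(v)$. The type also records the parity of the size of the site, so $|x(w)|\le|x(v)|-2$. The height of $O$ is at least $|x(v)|-1$, and the assertion follows.

Now suppose that stray items exist. Among the operations that produce one, choose $O$ of greatest height. By the assertion just proved, all registers of $O$ are undisturbed. By Step 6, at the time of $O$ their bins receive exactly as many items as $O$ produces. None of these items is stray, so they all come from $O$. Therefore $O$ has no stray item, which is a contradiction.

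*Step 8: counting.* All registers are undisturbed, so an allocation determines a value $\sigma(v)$ for each of them. At a link between $u$ and $v$, the two items occupy $b(u,\sigma(u))$ and $b(v,\sigma(v))$. These bins must lie in different target sets, which is exactly condition (A.5). Hence $\sigma$ solves the system of Step 2.

Conversely, given a solution $\sigma$, there is exactly one way to put the items in their target sets as prescribed by Step 6. This is immediate for births, idle operations and links. At the death of $v$, the item with target values $\{i,i+1\}$ must go to the bin with value $i$ if $i<\sigma(v)$, and to the bin with value $i+1$ otherwise. During the lifetime of a register dying at time $t_1$, each of its bins then receives weight exactly $2^{t_1}$. The result is therefore an allocation. Allocations are thus in bijection with solutions, and (iii) follows. □

**Proof of Theorem 4.** We use two published results.

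(a) By Calabro et al. [5], if 3-SAT restricted to formulae with at most one satisfying assignment has randomized algorithms with time $O(2^{\varepsilon h})$ for every $\varepsilon>0$, then so does 3-SAT. Under rETH there is therefore a $\delta>0$ such that the restricted problem has no randomized algorithm with time $O(2^{\delta h})$.

(b) By the sparsification lemma of Impagliazzo et al. [14], there is a constant $C$, depending only on $\delta$, with the following property. In time $2^{\delta h/3}h^{O(1)}$, a 3-CNF formula on $h$ variables can be rewritten as an equivalent disjunction of at most $2^{\delta h/3}$ such formulae on the same variables, each with at most $Ch$ clauses.

Take a formula with at most one satisfying assignment and apply (b). Replace every clause on one or two variables by an equivalent conjunction of at most four clauses on three distinct variables. Each resulting formula $\Phi$ has at most $4Ch$ clauses and $\#\Phi\le1$. It is therefore satisfiable exactly when $\#\Phi$ is odd.

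Formulae with an empty clause or with fewer than two clauses are trivial. For the others, Theorem 3 obtains this parity from $\operatorname{Per}(\lambda,\mu)$, where $\nu_0\le2^{O(\log^2h)}$ and all parts are at most $\tau=\lceil4C_0Ch\rceil$. Put $c=\delta/(12C_0C)$, which does not depend on the prior.

Suppose that the algorithm in (i) exists. By Lemma 2 with $D=0$, each permanent can be computed in time $2^{c\tau+O(\log^2h)}$. Taking the median of $O(h)$ independent runs of each evaluation makes the total error probability less than $1/3$. The original formula is then decided in time

$$2^{\delta h/3}\,2^{c\tau+O(\log^2h)}=2^{2\delta h/3+O(\log^2h)},$$

which contradicts (a).

Suppose that the algorithm in (ii) exists. Apply Lemma 2 with $D=2^{\lceil\varepsilon\tau\rceil}$, where $\varepsilon>0$ is fixed. For large $h$ we have $D>\tau$, and $g(\nu)\ge\varepsilon^{-1}\log_2\nu\ge\tau$ for every $\nu\ge D$. All the queries are therefore admissible. Each permanent is computed in time $O((\nu_0+D)^K)$, apart from the repetitions above, with $K$ independent of $\varepsilon$. Choosing $\varepsilon=c/K$ gives time $2^{c\tau+O(\log^2h)}$ and the same contradiction. □
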